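\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[title]{appendix}

\newcommand{\scX}{\mathcal{X}}
\newcommand{\scL}{\mathcal{L}}
\newcommand{\scM}{\mathcal{M}}
\newcommand{\scU}{\mathcal{U}}
\newcommand{\scV}{\mathcal{V}}
\newcommand{\scK}{\mathcal{K}}
\newcommand{\scP}{\mathcal{P}}
\newcommand{\scG}{\mathcal{G}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\KL}{d_{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}

\title{Sharp Tail Thresholds for Weak Consistency of the\\ Yang--Tokdar Posterior on Quantile Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian process prior of Yang and Tokdar for non-crossing quantile planes is known to give a weakly consistent posterior under regularity conditions and a comparison of the response tails with those of a base density. We determine how far the tail requirement can be relaxed, assuming only mild logarithmic integrability of the design and of the true density. With a normal or logistic base, the posterior is almost surely consistent if $\E\log^+|Y|<\infty$. With the default Student base of unknown degrees of freedom, $\E\log^+\log^+|Y|<\infty$ suffices. Both conditions admit truths at infinite Kullback--Leibler divergence from every draw of the prior. Each is also necessary, at every truth that is not a location-scale model (with up to two pieces in the Student case). For a normal or logistic base we identify the wrong limit: if $\log^+|Y|$ has a fractional moment but no mean, the posterior concentrates infinitely often on the best location-scale approximations of the truth. A small change in the parametrization restores consistency in that range.
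\end{abstract}

\section{Introduction}

A familiar attraction of linear quantile regression \citep{KB78,K05} is that it asks nothing of the tails of the response. The model
\begin{equation}\label{eq:model}
Q_Y(\tau|x)=\beta_0(\tau)+x^T\beta(\tau)
\end{equation}
can be fitted consistently at a single level $\tau$ without any moment assumption. Fitting all levels together turns \eqref{eq:model} into a generative model with a likelihood \citep{TK12}. This removes quantile crossing and lets the levels share information. It also gives an extreme observation a route by which to influence the central quantiles.

\citet{YT17} made joint estimation practical over any bounded convex predictor domain. They write the intercept curve in terms of a base density $f_0$ and a warping $\zeta$ of the unit interval, write the slopes in terms of an unconstrained curve $w$ evaluated at $\zeta(\tau)$, and place Gaussian process priors on $\log\dot\zeta$ and $w$. Their Theorem 4 gives weak posterior consistency when the slopes are regular and the true tails are suitably lighter than those of $f_0$. Their default $f_0$ is a Student density with unknown degrees of freedom. They use a normal base for survival data, and \citet{CT21} use a logistic base in a spatial extension.

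That theorem, like the related result of \citet{TJC22} for heavy-tailed density estimation, places the truth in the Kullback--Leibler (KL) support of the prior and appeals to \citet{S65}. A tail comparison is unavoidable on this route. But KL support is not necessary for consistency \citep{B88,KZ13}, so the route does not reveal which tails the posterior can handle. We know of no earlier result for this prior outside its KL support, positive or negative. Recent work on outlier rejection in Bayesian quantile regression \citep{HKS26} concerns working likelihoods for a given quantile.

In this paper we locate the boundary, under the mild conditions (D) and (R) of Section \ref{s:main}. It lies one logarithm beyond the reach of KL support. For a normal or logistic base, KL support requires $\E|Y|<\infty$, whereas consistency requires only $\E\log^+|Y|<\infty$. In particular a normal base is consistent for Cauchy data. For the default Student base, KL support requires $\E\log^+|Y|<\infty$, whereas consistency requires only $\E\log^+\log^+|Y|<\infty$. No smoothness of the true curves is needed. Unless the truth is of location-scale type, these moment conditions are necessary (Theorem \ref{th:main}).

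The failure comes from the composition $w\circ\zeta$. The prior's cheapest way to accommodate a very large response is to let $\zeta$ squeeze the central quantile levels into a tiny interval, on which $w$ is nearly constant. A constant $w$ gives the location-scale model of \citet{H97}, whose restrictions the joint model was built to avoid. For a normal or logistic base and a truth with a fractional logarithmic moment, we prove that the posterior does concentrate on this submodel (Theorem \ref{th:limit}), and that evaluating $w$ at $\tau$ removes the failure (Theorem \ref{th:repair}).

The idea that extreme observations can eliminate the neighbors of the truth goes back to \citet{F63}. Other examples of inconsistency are given by \citet{DF86}, \citet{BSW99} and \citet{L26}. Here the prior is one proposed for data analysis, with its published hyperparameters, and the linear quantile model is correctly specified.

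\section{Quantile planes and their prior}\label{s:model}

\subsection{Non-crossing planes and location-scale submodels}

Let $\scX\subset\bbR^p$, $p\ge1$, be compact and convex with $0$ in its interior. The predictor $X$ has a fixed density on $\scX$. Define
\[
K=\{h\in\bbR^p: 1+x^Th\ge0\ \mbox{for all}\ x\in\scX\},\qquad d(x)=1-\inf\{t>0:x\in t\scX\}.
\]
The set $K$ is compact and convex with $0$ in its interior. For a constant $C_0$,
\begin{equation}\label{eq:bilip}
d(x)\le 1+x^Th\le C_0,\qquad x\in\scX,\ h\in K.
\end{equation}

Let $\scM$ be the set of laws of $(X,Y)$ that satisfy \eqref{eq:model} for all $\tau$, with planes that do not cross on $\scX$, and for which $\beta_0$ is the quantile function of a density $g$. Non-crossing says that $\beta(\tau)-\beta(\tau')\in\{\beta_0(\tau)-\beta_0(\tau')\}K$ for $\tau>\tau'$. Hence $\beta=b\circ\beta_0$ for a Lipschitz $b:\bbR\to\bbR^p$ whose derivative $h=\dot b$ lies in $K$ almost everywhere. (Interpolate $b$ linearly across gaps in the range of $\beta_0$ and extend it by constants beyond that range.) So $\scM$ consists of the laws generated by
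\begin{equation}\label{eq:rep}
Y=T_X(Z),\qquad T_x(z)=z+x^Tb(z),\qquad Z\sim g\ \mbox{independent of}\ X.
\end{equation}
For interior $x$ the map $T_x$ is bi-Lipschitz by \eqref{eq:bilip}, and the conditional density of $Y$ is
\begin{equation}\label{eq:dens}
f_{g,b}(y|x)=\frac{g(z)}{1+x^Th(z)},\qquad z=T_x^{-1}(y).
\end{equation}

\begin{defn}
$\scL_1$ is the set of laws in $\scM$ for which $b$ can be taken affine. $\scL_2$ is the set for which $b$ can be taken affine on each side of some point.
\end{defn}

Thus $\scL_1$ is the location-scale model $Y=X^Tb(0)+(1+X^Th)Z$, in which every slope curve is an affine function of the intercept curve. The class $\scL_2$ allows one value of $h$ for the lower quantiles and another for the upper ones.

\subsection{Prior specification}

Let $f_0$ be a symmetric base density with distribution function $F_0$ and quantile function $Q_0$. Put $a(w)=\sup_{x\in\scX}(-x^Tw)/\|w\|$ and
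\[
\Psi(w)=\frac{w}{a(w)\sqrt{1+\|w\|^2}},\qquad\Psi(0)=0.
\]
On the unit sphere $a$ is Lipschitz and bounded away from zero, so $\Psi$ is a Lipschitz homeomorphism of $\bbR^p$ onto the interior of $K$. The parametrization of \citet{YT17} is
\begin{align}
\beta_0(\tau)&=\gamma_0+\sigma\{Q_0(\zeta(\tau))-Q_0(\zeta(\tfrac12))\},&
\zeta(\tau)&=\frac{\int_0^\tau e^{w_0}}{\int_0^1e^{w_0}},\label{eq:b0}\\
\dot\beta(\tau)&=\dot\beta_0(\tau)\,\Psi(w(\zeta(\tau))),&\beta(\tfrac12)&=\gamma,\label{eq:b}
\end{align}
where $w=(w_1,\ldots,w_p)$. Under the prior $\Pi$, the triple $(\gamma_0,\gamma,\sigma)$ has the improper law $d\gamma_0\,d\gamma\,d\sigma/\sigma$. Independently for $j=0,\ldots,p$, the curve $w_j$ is a centered Gaussian process with covariance $\kappa_j^2\exp\{-\lambda_j^2(u-u')^2\}$ given independent hyperparameters $\kappa_j$ and $\lambda_j$. Here $\kappa_j^2$ is inverse gamma with shape $a_\kappa$, and $\exp(-\lambda_j^2/100)$ has a beta distribution. Of the latter we use only that $\lambda_j$ has all moments and charges $[1,2]$. We treat two choices of base.

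\begin{description}
\item[Case 1.] $f_0$ is fixed, positive, bounded and continuous, with $\int e^{c|z|}f_0(z)dz<\infty$ for some $c>0$. Any $a_\kappa>0$ is allowed.
\item[Case 2.] $f_0$ is the Student density with $\nu$ degrees of freedom, where $\nu$ has an independent proper prior on $(0,\infty)$ whose density is bounded away from zero near $0$. Also $a_\kappa>1$.
\end{description}

Case 1 includes the normal and logistic bases. Case 2 includes the default of \citet{YT17}, who take $a_\kappa=3/2$. Their logistic specification for $\nu/6$ qualifies whether it is read on the log scale or as truncated to the positive axis.

Since $d\sigma/\sigma$ is scale invariant, in Case 2 we may and do rescale the base to
\begin{equation}\label{eq:student}
f_0(z)=S_\nu^{-1}(1+z^2)^{-(1+\nu)/2},\qquad 2/\nu\le S_\nu\le 2+2/\nu .
\end{equation}
The bounds on the normalizing constant follow from $\max(1,z^2)\le1+z^2\le(1+|z|)^2$. We write $\theta$ for the full parameter, $P_\theta\in\scM$ for its law and $f_\theta$ for its conditional density.

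\section{Posterior consistency and its failure}\label{s:main}

Let $(X_i,Y_i)$, $i\ge1$, be independent draws from $P^*\in\scM$, with conditional density $f^*$. The posterior $\Pi_n$ is almost surely proper for $n\ge p+2$ (Lemma \ref{le:proper}). It is called consistent, almost surely or in probability, if $\Pi_n(P_\theta\in\scU)\to1$ in that sense for every weak neighborhood $\scU$ of $P^*$.

Put $G(y)=y$ in Case 1 and $G(y)=\sinh^{-1}y$ in Case 2, and define
\[
\xi(y)=\log(e+|G(y)|),\qquad m(y)=\frac{\dot G(y)}{e+|G(y)|},\qquad M_n=\max_{i\le n}\xi(Y_i).
\]
For large $|y|$, $\xi(y)$ behaves like $\log|y|$ in Case 1 and like $\log\log|y|$ in Case 2. Our two standing conditions are
\begin{description}
\item[(D)] $\E\log\{1/d(X)\}<\infty$;
\item[(R)] $\E\log^+\{f^*(Y|X)/m(Y)\}<\infty$.
\end{description}
Condition (D) holds whenever $X$ has a bounded density. Condition (R) excludes extreme spikes and places no limit on the weight of the tails. It holds, for example, if the transformed response $\int_0^Ym$ has a bounded conditional density.

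\subsection{The threshold}

\begin{theorem}\label{th:main}
Assume {\rm (D)} and {\rm (R)}, and use the prior of Case $i$, where $i\in\{1,2\}$.
\begin{enumerate}
\item[(a)] If $\E\xi(Y)<\infty$, the posterior is almost surely consistent. If $tP^*\{\xi(Y)>t\}\to0$ as $t\to\infty$, it is consistent in probability.
\item[(b)] If $P^*\notin\scL_i$, the converses of both statements hold. When in addition $\E\xi(Y)=\infty$, there is a weak neighborhood $\scU$ of $P^*$ such that $\liminf_n\Pi_n(P_\theta\in\scU)=0$ almost surely.
\end{enumerate}
\end{theorem}

All proofs are in Appendix \ref{a:tech}. To compare part (a) with Schwartz's theorem, note that $\dot\zeta$ is bounded away from zero for each $\theta$. So $G(Y)$ has a finite exponential moment under every $P_\theta$. By the variational formula \eqref{eq:DV} below, $\KL(P^*,P_\theta)<\infty$ for even one $\theta$ forces
\[
\E e^{\xi(Y)}<\infty .
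\]
It also forces (R), because $f_\theta$ is bounded. Given (D), part (a) therefore covers the whole KL support, and replaces an exponential moment of $\xi(Y)$ by a first moment.

The first moment arises as follows. To reach a response with $\xi(y)=A$, the prior can squeeze the central levels into an interval of length about $e^{-A}$. It can still make $w$ vary on this interval, because the amplitudes $\kappa_j$ have polynomial tails. Doing so costs an extra amount of order $A$ in log prior mass, and gains an amount of order $n$ in log-likelihood. The outcome is decided by $M_n/n$, which tends to zero almost surely exactly when $\E\xi(Y)<\infty$.

\subsection{Where the posterior goes}

In Case 1 we can describe the posterior beyond the threshold. Define
\[
I=\inf_{P\in\scL_1}\KL(P^*,P),\qquad\scP=\{P\in\scL_1:\KL(P^*,P)=I\}.
\]

\begin{theorem}\label{th:limit}
In Case 1, assume {\rm (D)}, {\rm (R)}, $\E\xi(Y)=\infty$, and $\E\xi(Y)^\alpha<\infty$ for some $\alpha>0$. Then $\scP$ is non-empty. For every weakly open $\scU\supset\scP$ there is an $R<\infty$ such that, almost surely, $M_n\ge Rn$ for infinitely many $n$, and $\Pi_n(P_\theta\in\scU)\to1$ along those $n$. If also $tP^*\{\xi(Y)>t\}/\log t\to\infty$, the convergence holds almost surely along the whole sequence.
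\end{theorem}

At these sample sizes the posterior behaves as in the theory of misspecified models \citep{B66}, with $\scL_1$ in the role of the model, although the full linear quantile model is correct.

\subsection{Uncoupling the slopes from the warping}

The \emph{uncoupled prior} is obtained by replacing $w(\zeta(\tau))$ with $w(\tau)$ in \eqref{eq:b} and changing nothing else. It generates non-crossing planes, since $\Psi$ takes values in $K$.

\begin{theorem}\label{th:repair}
In Case 1, assume {\rm (D)}, {\rm (R)}, and $\E\xi(Y)^\alpha<\infty$ for some $\alpha>0$. The posterior from the uncoupled prior is almost surely consistent. If $P^*\in\scL_1$, so is the posterior from the original prior.
\end{theorem}

The first statement shows that, in this range of tails, the composition $w\circ\zeta$ is what causes the inconsistency. The second shows that the exclusion of $\scL_1$ in Theorem \ref{th:main}(b) is needed.

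\section{Examples}

Let $X$ be uniform on $[-1,1]$, let $Z$ be independent of $X$, and take
\[
Y=Z+\tfrac12X\sqrt{1+Z^2}.
\]
Here $b$ is strictly convex, so $P^*\notin\scL_2$. The slope curve is U-shaped, whereas every slope curve in $\scL_1$ is monotone. The table gives four choices of $Z$ in terms of a standard Cauchy variable $W$. In each, the coefficient curves are real analytic on $(0,1)$ and $\dot\beta/\dot\beta_0$ extends continuously to $[0,1]$ with values in $[-\frac12,\frac12]$. So both slope conditions of \citet[Theorem 4]{YT17} hold. Also $g/m$ is bounded and $1+|Y|$ is comparable to $1+|Z|$, which gives (R).

\begin{center}
\begin{tabular}{lll}
$Z$ & Normal or logistic base & Default Student base\\\hline
$W$ & consistent$^\dagger$ & consistent\\
$\sinh W$ & inconsistent & consistent$^\dagger$\\
$\sinh(W+W^3)$ & concentrates on $\scP$ & consistent$^\dagger$\\
$\sinh(\sinh W)$ & inconsistent & inconsistent
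\end{tabular}
\end{center}

Consistency and concentration in the table are almost sure and along the whole sequence. Inconsistency means failure even in probability. A dagger marks consistency at a truth with $\KL(P^*,P_\theta)=\infty$ for every $\theta$.

\section{Discussion}

The tails that defeat the posterior are far heavier than those met in practice. For weak consistency, then, the choice of base matters much less than the KL argument suggests. Our results say nothing about rates or about extrapolation to extreme quantiles, where the base may matter a great deal. Like the original consistency theorem, they concern the exact Gaussian process prior on a fixed $\scX$, rather than its finite-knot implementation.

Two questions remain open. We have not found the threshold for truths inside $\scL_i$. We have also not treated necessity for a Student base with fixed $\nu$. The proof of Theorem \ref{th:main}(a) in Case 1 does not use the exponential moment of $f_0$, so under (D) and (R) a logarithmic moment is sufficient for that base too.

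\begin{appendices}
\section{Technical details}\label{a:tech}

Conditions (D) and (R) are in force throughout. The letters $c$ and $C$ denote positive constants that may change from line to line, and ``eventually'' means almost surely for all large $n$. For a parameter set $B$ write
\[
N_n(B)=\int_B\prod_{i=1}^n\frac{f_\theta(Y_i|X_i)}{f^*(Y_i|X_i)}\,d\Pi(\theta),
\]
and let $D_n$ be the same integral over all $\theta$, so that $\Pi_n(B)=N_n(B)/D_n$. We call $(w_0,w)$, together with $\nu$ in Case 2, the \emph{shape}. Its prior is proper.

\subsection{Auxiliary results}

\begin{lemma}\label{le:proper}
For both the original and the uncoupled prior, $0<D_n<\infty$ almost surely when $n\ge p+2$.
\end{lemma}

\begin{proof}
Positivity is clear. Given the shape, $f_\theta(y|x)=\sigma^{-1}\tilde f((y-\gamma_0-x^T\gamma)/\sigma|x)$ for a conditional density $\tilde f$. Let $J$ be the determinant of the matrix with rows $(1,X_i^T,Y_i)$, $i\le p+2$. It is almost surely non-zero. The map from $(\gamma_0,\gamma,\sigma)$ to the $p+2$ standardized residuals is injective, with Jacobian $|J|\sigma^{-p-3}$. Hence
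\[
\int\prod_{i\le p+2}f_\theta(Y_i|X_i)\,d\gamma_0\,d\gamma\,d\sigma/\sigma\le1/|J|
\]
for every shape, and $D_{p+2}<\infty$. The conditional mean of $D_n$ given the first $p+2$ observations is at most $D_{p+2}$.
\end{proof}

The sub-probability measures on $\scX\times\bbR$ form a compact metrizable space under the vague topology. For such a measure $Q$, put $\KL(P^*,Q)=\E\log(dP^*/dQ)$ if $P^*\ll Q$, and $\infty$ otherwise. After normalizing $Q$, the Donsker--Varadhan formula \citep[Lemma 1.4.3]{DE97} gives
\begin{equation}\label{eq:DV}
\KL(P^*,Q)=\sup\Big\{\E\psi(X,Y)-\log\int e^\psi dQ:\ \psi\ \mbox{bounded and continuous}\Big\}.
\end{equation}
The next lemma is a version of the standard numerator bounds of \citet{S65} and \citet{B66}. It holds for both priors.

\begin{lemma}\label{le:ld}
Suppose $\E\log\xi(Y)<\infty$ and $0\le I_0<\infty$. Let $\scK$ be vaguely compact, with $\KL(P^*,Q)>I_0$ for all $Q\in\scK$. There are a vaguely open $\scV\supset\scK$ and a $\delta>0$ such that $N_n(P_\theta\in\scV)\le e^{-n(I_0+\delta)}$ eventually.
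\end{lemma}

\begin{proof}
Fix $Q\in\scK$ and choose $\psi$ for which the expression in \eqref{eq:DV} exceeds $I_0$. The function $\phi=e^\psi\xi^{-\epsilon}$ is continuous, vanishes at infinity, and is at most $e^\psi$. Put $\bar\phi=\E\log\phi(X,Y)$. For small $\epsilon,\delta>0$, the vaguely open set
\[
\scV_Q=\Big\{Q':\int\phi\,dQ'<e^{\bar\phi-I_0-2\delta}\Big\}
\]
contains $Q$. Given the first $p+2$ observations, the mean of $N_n(P_\theta\in\scV_Q)\prod_{i=p+3}^n\phi(X_i,Y_i)$ is at most $D_{p+2}\exp\{(n-p-2)(\bar\phi-I_0-2\delta)\}$. Markov's inequality, the Borel--Cantelli lemma and the strong law for $\log\phi$ give $N_n(P_\theta\in\scV_Q)\le e^{-n(I_0+\delta)}$ eventually. Take a finite subcover of $\scK$ and decrease $\delta$.
\end{proof}

\subsection{Reaching heavy tails within the model}

Define
\[
\eta(x,y)=\xi(y)+\log\frac1{d(x)},\qquad
\ell(x,y)=\frac{d(x)^4m(y)}{\xi(y)^2},\qquad
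\Delta(x,y)=\log^+\frac{f^*(y|x)}{\ell(x,y)}.
\]
By (D) and (R), $\Delta$ is at most $2\log\xi$ plus a $P^*$-integrable function.

Suppose that $\dot b\in K$ and that $\|b(z_0)\|\le1$ for some $|z_0|\le1$. If $y=T_x(z)$, then \eqref{eq:bilip} gives $1+|z|\le C(1+|y|)/d(x)$. So each of $1/\dot G$, $e+|G|$ and $\xi$ is at most $C/d(x)$ times as large at $z$ as at $y$. Therefore
\begin{equation}\label{eq:env}
\xi(z)\le\eta(x,y)+C_1,\qquad m(z)/\xi(z)^2\ge c\,\ell(x,y),
\end{equation}
with constants that depend only on $\scX$.

For an integer $k\ge6$, let $\scG_k$ be the set of positive $C^\infty$ densities with median zero that give mass $\{\log G(z)\}^{-1/k}$ to each of $(z,\infty)$ and $(-\infty,-z)$ for all large $z$. This set is convex, and it is $L_1$-dense among the densities with median zero. For $g\in\scG_k$, let $V$ be the quantile function of $G(Z)$ when $Z\sim g$. Then $V(\frac12)=0$, $V(\tau)=-\exp(\tau^{-k})$ near $0$, and $V(\tau)=\exp\{(1-\tau)^{-k}\}$ near $1$. Consequently
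\begin{equation}\label{eq:V}
\dot V\le C(e+|V|)\log^2(e+|V|),\qquad
g=\frac{\dot G}{\dot V\circ V^{-1}\circ G}\ge\frac{c\,m}{\xi^2}.
\end{equation}
A \emph{$k$-target} is a density $f^\dagger=f_{g,b}$ such that $g\in\scG_k$, $b(0)=0$, and $h=\dot b$ is continuous with values in the interior of $K$. We write $P^\dagger$ for its law.

\begin{lemma}\label{le:approx}
Suppose $\E\log\xi(Y)<\infty$. Let $P\in\scM$ have density $f_{g,b}$, where $g$ has median zero and $b(0)=0$, and suppose $\KL(P^*,P)<\infty$. For every $k\ge6$ and $\delta>0$ there is a $k$-target with $\KL(P^*,P^\dagger)\le\KL(P^*,P)+\delta$. If $b$ is affine, the target can be taken with constant $h$.
\end{lemma}

\begin{proof}
Choose $g_j\in\scG_k$ converging to $g$ in $L_1$. By mollifying and shrinking $h$, choose continuous $h_j$, with values in the interior of $K$, converging to $h$ locally in $L_1$. They are constant if $h$ is. Put $b_j(z)=\int_0^zh_j$ and $f_j=f_{g_j,b_j}$.

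We claim that $f_j(\cdot|x)\to f_{g,b}(\cdot|x)$ in $L_1$ for each interior $x$. The map $g\mapsto f_{g,b_j}(\cdot|x)$ is an $L_1$ isometry, so it suffices to prove this with $g_j$ and $g$ replaced by one continuous function of compact support. The maps $T_{j,x}$ built from $b_j$ are uniformly bi-Lipschitz, and $T_{j,x}^{-1}\to T_x^{-1}$ locally uniformly. Approximating $h$ by a continuous function then shows that $h_j\circ T_{j,x}^{-1}\to h\circ T_x^{-1}$ locally in $L_1$. The denominators in \eqref{eq:dens} are at least $d(x)$, and the claim follows. Integrating over $x$ and passing to a subsequence, $f_j\to f_{g,b}>0$ almost surely under $P^*$.

Fix $g_\circ\in\scG_k$ and $t\in(0,1)$. Since \eqref{eq:dens} is linear in $g$, the mixture $f_j^\dagger=(1-t)f_j+tf_{g_\circ,b_j}$ is a $k$-target. By \eqref{eq:env} and \eqref{eq:V}, $f_j^\dagger\ge ct\ell$ with $c$ free of $j$. So $\log(f^*/f_j^\dagger)$ is bounded above by the integrable function $\Delta-\log(ct)$. Fatou's lemma gives $\limsup_j\KL(P^*,P_j^\dagger)\le\KL(P^*,P)-\log(1-t)$. Take $t$ small.
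\end{proof}

The next lemma is the main construction. Put $\iota=0$ in Case 1 and $\iota=2$ in Case 2.

\begin{lemma}\label{le:mass}
Let $f^\dagger$ be a $k$-target. There is a $c_\dagger\in(0,1)$ with the following property. For every $r\ge1$ there are constants $A_r$ and $C_r$ such that, for each $A\ge A_r$, the set $B(A,r)$ of all $\theta$ satisfying
\begin{equation}\label{eq:B}
f_\theta\ge e^{-1/r}f^\dagger\ \mbox{ on }\{\eta\le r\},\qquad
f_\theta\ge c_\dagger\ell\ \mbox{ on }\{\eta\le A\}
\end{equation}
has prior mass at least $e^{-C_rA}$. If the target has constant $h$, or if the uncoupled prior is used, the mass is at least $\exp(-\iota A-A^{5/k})$.
\end{lemma}

\begin{proof}
We use the familiar power series for the square exponential kernel \citep[see, e.g.,][]{SHS06}. Given $(\kappa,\lambda)$ and any center $u_0$, the process has the representation
\begin{equation}\label{eq:series}
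w_j(u_0+t)=e^{-\lambda^2t^2}\sum_{l\ge0}\omega_lt^l,\qquad
\omega_l\sim N(0,\rho_l^2),\qquad\rho_l=\kappa\frac{(\sqrt2\lambda)^l}{\sqrt{l!}},
\end{equation}
with independent $\omega_l$, as one checks by computing covariances. We always restrict to $\lambda\in[1,2]$. For $T\ge1$, the event $\kappa\in[T,2T]$ has probability at least $cT^{-2a_\kappa}$.

We fix a small $\epsilon>0$ and then take $A$ large. Limits below are taken as $A\to\infty$ and then $\epsilon\to0$, uniformly over the parameters being constructed. Constants in lower bounds on prior mass may depend on $\epsilon$.

\medskip\noindent\emph{Step 1: location and scale.}
Put $S_0=Ae^A$ and require $|\gamma_0|\le\epsilon$ and $\|\gamma\|\le\epsilon$. In Case 1, put $S=\sigma/f_0(0)$ and require $S\in[S_0,3S_0]$. In Case 2, put $S=S_\nu$ and require $\sigma\in[1,1+\epsilon]$ and $\nu\in[1/S_0,2/S_0]$. Then again $S\in[S_0,3S_0]$, by \eqref{eq:student}. These restrictions have prior mass at least $c$ in Case 1 and $c/S_0$ in Case 2.

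\medskip\noindent\emph{Step 2: the warping.}
Let $\tau_S=\{\log(S/2)\}^{-1/k}$, and define
\[
V_S(\tau)=V(\tau_S+(1-2\tau_S)\tau),\qquad V_\theta(\tau)=S\{\zeta(\tau)-\zeta(\tfrac12)\}.
\]
At $0,\frac12,1$ the function $V_S$ takes the values $-S/2,0,S/2$. We require
\begin{equation}\label{eq:warp}
\|\log(\dot V_\theta/\dot V_S)\|_\infty\le\epsilon,\qquad
\mbox{and in Case 2 also}\quad|\zeta(\tfrac12)-\tfrac12|\le\epsilon/S.
\end{equation}
We claim that, given $S$, this has probability at least $\exp(-CA^{4/k}\log A)$ in Case 1, and at least $1/S$ times that in Case 2.

Put $\varphi=\log\dot V_S$ and $\delta=\epsilon/1000$. From the form of $V$ near the endpoints, $\varphi$ and its first $k$ derivatives are bounded by $C\tau_S^{-2k}\le CA^2$. By Jackson's theorem, a $C^k$ function on a fixed interval is within $C N^{-k}$ times its $C^k$ norm of a polynomial of degree $N\ge k$. So, with $N=\lceil C_\delta A^{2/k}\rceil$, some polynomial $\sum_{l\le N}c_lt^l$ is within $\delta$ of $e^{\lambda^2t^2}\varphi(\frac12+t)$ on $|t|\le\frac12$. It is bounded there by $CA^2$. Bernstein's growth inequality and Cauchy's estimate give $|c_l|\le CA^25^N\le N^{N/2}$. Set $c_l=0$ for $l>N$.

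Apply \eqref{eq:series} to $w_0$ with $u_0=\frac12$ and $\kappa\in[N^N,2N^N]$. Then $|c_l|\le\rho_l\le CN^N$ for all $l$. Each event $|\omega_l-c_l|\le\delta$, $l\le4N$, therefore has probability at least $c\delta N^{-N}$. Also
\[
\E\sum_{l>4N}|\omega_l|2^{-l}\le2N^N\sum_{l>4N}\frac{2^{l/2}}{\sqrt{l!}}\to0,
\]
so this sum is at most $\delta$ with probability at least $\frac12$. Together these events have probability at least $\exp(-CN^2\log N)$, and they give $\|w_0-\varphi\|_\infty\le4\delta$. Since $\int_0^1e^\varphi=S$, we have
\[
\|\log(\dot V_\theta/\dot V_S)\|_\infty\le2\|w_0-\varphi\|_\infty.
\]
This proves the claim in Case 1.

In Case 2, keep all these restrictions except the one on $\omega_1$, and regard $J=\log\{(1-\zeta(\frac12))/\zeta(\frac12)\}$ as a function of $\omega_1$. Then $|J(c_1)|\le8\delta$. The derivative of $J$ is the sum, over the two halves of $[-\frac12,\frac12]$, of the average of $|t|e^{-\lambda^2t^2}$ with weight $e^{w_0(1/2+t)}$. For large $S$, at least half of the weight $e^{\varphi(1/2+t)}$ on each half lies in $|t|\ge\frac14$. When $|\omega_1-c_1|\le1$ we have $\|w_0-\varphi\|_\infty\le1$, and hence
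\[
1/100\le e^{-3}/4\le\dot J\le1.
\]
So $J$ has a zero within $800\delta$ of $c_1$. Require $\omega_1$ to lie within $\delta/S$ of this zero, an event of conditional probability at least $c\delta N^{-N}/S$. Then $|J|\le\delta/S$ and $\|w_0-\varphi\|_\infty\le405\delta$, which gives \eqref{eq:warp}.

\medskip\noindent\emph{Step 3: the density of $Z$.}
Put $s_0=Q_0(\zeta(\frac12))$ and
\[
v(z)=S\big\{F_0\big(s_0+(z-\gamma_0)/\sigma\big)-\zeta(\tfrac12)\big\}.
\]
By \eqref{eq:b0}, $v\circ\beta_0=V_\theta$. So the density of $Z$ under $\theta$ is $g_\theta=\dot v/(\dot V_\theta\circ V_\theta^{-1}\circ v)$. We claim that
\begin{equation}\label{eq:v}
\dot v/\dot G\to1\quad\mbox{uniformly on }\{z:\xi(z)\le A+C_1\}.
\end{equation}
In Case 1, $\dot v(z)=f_0(s_0+(z-\gamma_0)/\sigma)/f_0(0)$. Here $s_0\to0$ by \eqref{eq:warp}, and $|z-\gamma_0|/\sigma\le C/A$. In Case 2,
\[
\dot v(z)=\sigma^{-1}\big[1+\{s_0+(z-\gamma_0)/\sigma\}^2\big]^{-(1+\nu)/2}.
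\]
Here $|s_0|\le2\epsilon$ by \eqref{eq:warp}, because $f_0\ge1/(2S)$ on $[-1,1]$. Also $\nu\log(1+z^2)\le C/A$. This proves \eqref{eq:v}.

Since $v(\gamma_0)=0$, it follows that $e+|v|\le C(e+|G|)$ on the same range, and that $v\to G$ locally uniformly. Both $V_\theta$ and $V_S$ vanish at $\frac12$, so \eqref{eq:warp} also bounds their ratio between $e^{-\epsilon}$ and $e^\epsilon$. Thus $V_\theta$ satisfies the first inequality in \eqref{eq:V}, and $(V_\theta,\dot V_\theta)\to(V,\dot V)$ locally uniformly on $(0,1)$. We conclude that
\begin{equation}\label{eq:g}
g_\theta\to g\ \mbox{locally uniformly},\qquad
g_\theta\ge c\,m/\xi^2\ \mbox{ on }\{\xi\le A+C_1\},
\end{equation}
where this $c$ does not depend on $\epsilon$ or $A$.

\medskip\noindent\emph{Step 4: the slopes.}
Let $w^\dagger=\Psi^{-1}\circ h\circ G^{-1}$, a continuous function. We require
\begin{equation}\label{eq:slope}
\sup_{|t|\le1/\epsilon}\|w(\zeta(\tfrac12)+t/S)-w^\dagger(t)\|\le\epsilon.
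\end{equation}
Approximate each coordinate of $w^\dagger$ on this interval within $\epsilon/(4p)$ by a polynomial of degree at most $q$, where $q$ does not depend on $A$. Condition on $(S,\zeta)$ and apply \eqref{eq:series} with $u_0=\zeta(\frac12)$ and $\kappa\in[S^q,2S^q]$. For $l\le q$, the coefficient $\omega_lS^{-l}$ of $t^l$ has standard deviation between $c$ and $CS^q$. It therefore falls in any fixed interval with probability at least $cS^{-q}$. The terms with $l>q$ have a sum whose expected supremum is $O(1/S)$, and $e^{-\lambda^2t^2/S^2}\to1$ uniformly. Hence \eqref{eq:slope} has probability at least $cS^{-Cq}$. If $h$ is constant we take $q=0$, and the probability is bounded below as $A\to\infty$.

Under $\theta$ the derivative of $b_\theta$ is $h_\theta(z)=\Psi(w(\zeta(\frac12)+v(z)/S))$. By \eqref{eq:slope} it converges to $h$ locally uniformly.

For the uncoupled prior, $h_\theta=\Psi\circ w\circ V_\theta^{-1}\circ v$. We replace \eqref{eq:slope} by the requirement that $\|w-w^\dagger\circ V\|\le\epsilon$ on $[\epsilon,1-\epsilon]$. This event does not involve $A$, and it has positive probability by \eqref{eq:series} and polynomial approximation. Again $h_\theta\to h$ locally uniformly.

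\medskip\noindent\emph{Step 5: conclusion.}
We have $b_\theta(z)=\gamma+\int_{\gamma_0}^zh_\theta\to b(z)$ locally uniformly. On $\{\eta\le r\}$, $y$ is bounded and $d(x)\ge e^{-r}$. So \eqref{eq:bilip}, \eqref{eq:dens} and \eqref{eq:g} give $f_\theta/f^\dagger\to1$ uniformly there. The first part of \eqref{eq:B} follows on choosing $\epsilon$ small in terms of $r$, and then $A$ large. The second part follows from $f_\theta(y|x)\ge g_\theta(z)/C_0$, \eqref{eq:env} and \eqref{eq:g}. Multiplying the bounds on prior mass from Steps 1, 2 and 4 completes the proof.
\end{proof}

\begin{lemma}\label{le:den}
Put $L_n=\sum_{i\le n}\{1+\log\xi(Y_i)\}$, and let $\delta>0$. Each of the following bounds holds eventually, with a non-random $C$.
\begin{enumerate}
\item[(a)] $D_n\ge\exp(-\iota M_n-M_n^{1/2}-CL_n)$.
\item[(b)] If $\E\log\xi(Y)<\infty$, then $D_n\ge\exp(-\delta n-CM_n)$.
\item[(c)] In Case 1, if $\E\xi(Y)^\alpha<\infty$ for some $\alpha>0$, then $I<\infty$ and $D_n\ge e^{-n(I+\delta)}$. For the uncoupled prior, $D_n\ge e^{-n\delta}$.
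\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma \ref{le:mass} with $A=\max\{A_r,\max_{i\le n}\eta(X_i,Y_i)\}$. This data-dependent choice is allowed because the lemma is deterministic. By (D), $A\le M_n+o(n)$ almost surely.

For (a), take $k=10$, $r=1$ and a target with $h=0$. On $B(A,1)$ the log-likelihood ratio is at least $n\log c_\dagger-\sum_i\Delta(X_i,Y_i)$. By the strong law this is eventually at least $-CL_n$. Multiply by the prior mass and use $L_n\ge n$.

For (b) and (c), let $P\in\scM$ have $\KL(P^*,P)<\infty$. Subtracting the median plane of $P$ from the responses leaves $D_n$ unchanged, by translation invariance of the prior. It changes $\xi$ and $\log m$ by bounded amounts. So we may assume that $P$ is normalized as in Lemma \ref{le:approx}, and choose a target with $\KL(P^*,P^\dagger)\le\KL(P^*,P)+\delta/8$. On $B(A,r)$, at every observation,
\[
\log\frac{f^*}{f_\theta}\le H_r:=1\{\eta\le r\}\Big(\frac1r+\log\frac{f^*}{f^\dagger}\Big)+1\{\eta>r\}(\Delta-\log c_\dagger).
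\]
Since $c_\dagger$ is free of $r$, $\E H_r\to\KL(P^*,P^\dagger)$ as $r\to\infty$. For a large fixed $r$, the strong law gives
\[
D_n\ge\Pi(B(A,r))\exp[-n\{\KL(P^*,P)+\delta/4\}]\quad\mbox{eventually}.
\]
Taking $P=P^*$ proves (b).

For (c), $I$ is finite because a target with $h=0$ lies in $\scL_1$ and dominates $c\ell$. Choose $k\ge\max(6,5/\alpha)$, so that $A^{5/k}=o(n)$ almost surely. For the original prior take $P\in\scL_1$ with $\KL(P^*,P)\le I+\delta/4$, and a target with constant $h$. For the uncoupled prior take $P=P^*$. In both cases $\Pi(B(A,r))\ge\exp(-A^{5/k})$.
\end{proof}

\subsection{The cost of leaving the location-scale submodel}

Put $\chi(\theta)=\sigma$ in Case 1 and $\chi(\theta)=1/\nu$ in Case 2. For an integer $j\ge2$, call $\theta$ \emph{$j$-anchored} if there are $\tau_1<\tau_2$ in $(0,1)\cap2^{-j}\mathbb Z$ such that
\[
|\beta_0(\tau_l)|+\|\beta(\tau_l)\|\le j\quad(l=1,2),\qquad\beta_0(\tau_2)-\beta_0(\tau_1)\ge1/j.
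\]
Let $\Theta_j$ be the set of $j$-anchored $\theta$ with $\chi(\theta)\le j\|\dot w\|_\infty$. These sets increase with $j$. The next two lemmas show that an extreme response makes each $\Theta_j$ improbable, and that only location-scale limits remain outside them.

\begin{lemma}\label{le:num}
For every $j$ and $0<s<2a_\kappa$, eventually $N_n(\Theta_j)\le n^3e^{-sM_n}$.
\end{lemma}

\begin{proof}
We first record bounds on the base quantiles. With $\bar u=\min(u,1-u)$,
\begin{equation}\label{eq:Q}
|Q_0(u)|\le C\log(1/\bar u)\ \mbox{ in Case 1},\qquad
\|f_0\|_\infty|Q_0(u)|\le C\bar u^{-1-1/\nu}\ \mbox{ in Case 2}.
\end{equation}
The first follows from the exponential moment. For the second, when $\nu\le1$, \eqref{eq:student} gives $\|f_0\|_\infty\le\frac12$ and $1-F_0(t)\le t^{-\nu}/2$. When $\nu>1$, note that the left side is scale invariant, and that the usual Student density is at most $C/(1+z^2/2)$ by Bernoulli's inequality.

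Under $\theta\in\Theta_j$, generate $Z=\beta_0(U)$ from a uniform variable $U$, and put
\[
\Lambda=j+2\|w_0\|_\infty-\log\min(U,1-U).
\]
Since $\dot\zeta\ge e^{-2\|w_0\|_\infty}$, both $\zeta(U)$ and $\zeta(\tau_1)$ are at distance at least $e^{-\Lambda}$ from $\{0,1\}$. Likewise $\zeta(\tau_2)-\zeta(\tau_1)\ge e^{-\Lambda}$. By \eqref{eq:bilip} and \eqref{eq:b0},
\[
|Y|\le C+C_0\sigma\{|Q_0(\zeta(U))|+|Q_0(\zeta(\tau_1))|\}.
\]
In Case 1 this is at most $C+C\sigma\Lambda$. In Case 2 we have $2j\ge\beta_0(\tau_2)-\beta_0(\tau_1)\ge\sigma e^{-\Lambda}/\|f_0\|_\infty$, so \eqref{eq:Q} gives $|Y|\le C\exp\{\Lambda(2+1/\nu)\}$. In both cases,
\begin{equation}\label{eq:key}
e^{\xi(Y)}\le C\Lambda\{1+\chi(\theta)\}\le C\Lambda(1+\|\dot w\|_\infty).
\end{equation}

The right side depends only on the shape and $U$, and its two random factors are independent under the prior. Each has a finite moment of order $s$. Indeed, $\|w_l\|_\infty+\|\dot w_l\|_\infty$ is bounded by a multiple of the Sobolev $H^2$ norm of $w_l$. The conditional $s$-th moment of that norm is at most $C\kappa_l^s(1+\lambda_l^2)^s$, which is integrable for $s<2a_\kappa$.

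Now fix the shape and one of the finitely many pairs $(\tau_1,\tau_2)$. Anchoring confines $\log\sigma$ to an interval of length $\log(2j^2)$. Given $\sigma$, it confines $(\gamma_0,\gamma)$ to a translate of a fixed bounded set. So the sections of $\Theta_j$ have uniformly bounded measure under $d\gamma_0\,d\gamma\,d\sigma/\sigma$. With \eqref{eq:key}, this shows that $\int_{\Theta_j}\E_\theta e^{s\xi(Y)}d\Pi<\infty$. By Fubini's theorem,
\[
\E\{e^{sM_n}N_n(\Theta_j)\}\le\int_{\Theta_j}\E_\theta e^{sM_n}\,d\Pi\le Cn.
\]
Markov's inequality and the Borel--Cantelli lemma finish the proof.
\end{proof}

\begin{lemma}\label{le:limit}
In Case $i$, suppose that $\theta_j\notin\Theta_j$ for all $j$ and that $P_{\theta_j}\to Q$ vaguely. If the Lebesgue absolutely continuous part of $Q$ is non-zero, it equals $tP$ for some $t\in(0,1]$ and $P\in\scL_i$.
\end{lemma}

\begin{proof}
Let $(g_j,b_j)$ represent $P_{\theta_j}$. The $b_j$ are uniformly Lipschitz, so $\|(z,b_j(z))\|\ge c\|b_j(0)\|$ for every $z$. Because $X$ has a density, $\Pr\{|e_0+X^Te_1|\le\epsilon\}\to0$ as $\epsilon\to0$, uniformly over unit vectors $(e_0,e_1)$. If $\|b_j(0)\|\to\infty$ along a subsequence, \eqref{eq:rep} would make $|Y|$ diverge in probability along it, and $Q$ would be zero. So $b_j(0)$ is bounded.

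Pass to a subsequence along which $b_j\to b$ locally uniformly and $g_j(z)dz$ converges vaguely to a sub-probability $\Gamma$. Then $\dot b\in K$ almost everywhere. For interior $x$ we have $|T_{j,x}(z)|\ge d(x)|z|-C$. Integrating compactly supported test functions, first in $z$ and then in $x$, shows that $Q$ is the image of ${\rm Law}(X)\otimes\Gamma$ under $(x,z)\mapsto(x,T_x(z))$. This map preserves Lebesgue null sets in both directions. Hence the absolutely continuous part of $\Gamma$ is $tg$ for some density $g$ and $t\in(0,1]$, and that of $Q$ is $t$ times the law with density $f_{g,b}$.

In particular, $\Gamma$ charges two bounded open intervals at positive distance from each other. Their $g_j$-masses are bounded below for large $j$, so each contains a quantile of $g_j$ at a level in $2^{-j}\mathbb Z$. Thus $\theta_j$ is $j$-anchored for large $j$. Since $\theta_j\notin\Theta_j$, the ratio $\|\dot w\|_\infty/\chi(\theta)$ tends to zero along the subsequence.

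For any $\theta$, put $\mu=\gamma_0-\sigma Q_0(\zeta(\frac12))$, so that $h_\theta(z)=\Psi(w(F_0((z-\mu)/\sigma)))$. In Case 1 the Lipschitz constant of $h_\theta$ is at most $C\|\dot w\|_\infty/\sigma$. This tends to zero, so $b$ is affine. In Case 2, \eqref{eq:student} gives $|z|f_0(z)\le\nu/2$, and therefore
\[
\|\dot h_\theta(z)\|\le\frac{C\nu\|\dot w\|_\infty}{|z-\mu|}\quad\mbox{almost everywhere}.
\]
The numerator tends to zero. Along a further subsequence $\mu$ converges in $[-\infty,\infty]$, and $b$ is affine on each side of the limit.
\end{proof}

\subsection{Proofs of the theorems}

We begin with a consequence of Lemma \ref{le:ld}. Let $\scU$ be a weak neighborhood of $P^*$. Vague convergence of probability measures to a probability measure is weak convergence, so the vague closure of $\{P_\theta:P_\theta\notin\scU\}$ does not contain $P^*$. Every sub-probability $Q\ne P^*$ has $\KL(P^*,Q)>0$. Hence, if $\E\log\xi(Y)<\infty$, there is a $\delta_0>0$ such that
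\begin{equation}\label{eq:schwartz}
N_n(P_\theta\notin\scU)\le e^{-\delta_0n}\quad\mbox{eventually}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}]
(a) Either hypothesis implies $\E\log\xi(Y)<\infty$. By \eqref{eq:schwartz} and Lemma \ref{le:den}(b),
\[
\Pi_n(P_\theta\notin\scU)\le\exp(-\delta_0n/2+CM_n)\quad\mbox{eventually}.
\]
The first hypothesis gives $M_n/n\to0$ almost surely, and the second gives $M_n/n\to0$ in probability.

(b) There are a weak neighborhood $\scU$ of $P^*$ and a $j$ with $\{\theta:P_\theta\in\scU\}\subset\Theta_j$. Otherwise we could choose $\theta_j\notin\Theta_j$ with $P_{\theta_j}\to P^*$, and Lemma \ref{le:limit} would put $P^*$ in $\scL_i$. Our assumptions on $a_\kappa$ allow a choice of $s\in(\iota,2a_\kappa)$. Lemmas \ref{le:num} and \ref{le:den}(a) then give, eventually,
\begin{equation}\label{eq:fail}
\Pi_n(P_\theta\in\scU)\le n^3\exp\{-(s-\iota)M_n+M_n^{1/2}+CL_n\}\le\exp(-cM_n+C'L_n).
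\end{equation}
Since $L_n\ge n$, it remains to show that $M_n/L_n$ is large often enough.

Suppose first that $\E\log\xi(Y)<\infty$, so that $L_n\le Cn$ eventually. If $\E\xi(Y)=\infty$, the second Borel--Cantelli lemma gives $\limsup M_n/n=\infty$ almost surely. By \eqref{eq:fail}, $\liminf\Pi_n(P_\theta\in\scU)=0$. If $tP^*\{\xi(Y)>t\}\ge c$ along a sequence $t\to\infty$, fix a large $R$ and take $n=\lfloor t/R\rfloor$. Then $\Pr(M_n\ge Rn)$ is bounded away from zero along these $n$, and \eqref{eq:fail} rules out consistency in probability.

Suppose next that $\E\log\xi(Y)=\infty$. Then $\E\xi(Y)^{1/2}=\infty$, so almost surely $M_n\ge n^2$ infinitely often. Also $P^*\{\xi(Y)>t\}\ge t^{-1/2}$ along some sequence $t\to\infty$, so $\Pr(M_n\ge n^2)$ is bounded away from zero along $n=\lfloor t^{1/2}\rfloor$. On the event $M_n\ge n^2$ we have $L_n\le M_n^{1/2}(1+\log M_n)=o(M_n)$. Both conclusions again follow from \eqref{eq:fail}.
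\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}]
Let $\scU\supset\scP$ be weakly open. Let $\scK_j$ be the vague closure of $\{P_\theta:\theta\notin\Theta_j,\ P_\theta\notin\scU\}$, and put $\scK=\bigcap_j\scK_j$.

We claim that $\KL(P^*,Q)>I$ for every $Q\in\scK$. If the divergence is finite, then $P^*\ll Q$, and Lemma \ref{le:limit} shows that $Q$ has absolutely continuous part $tP$ with $P\in\scL_1$. Thus
\[
\KL(P^*,Q)=\KL(P^*,P)+\log(1/t)\ge I.
\]
Equality would force $t=1$ and $Q=P\in\scP$. Then $Q$ would be a point of $\scU$ and a weak limit of laws outside $\scU$, which is impossible.

Apply Lemma \ref{le:ld} to $\scK$ with $I_0=I$. The compact sets $\scK_j$ decrease to $\scK$, so the resulting $\scV$ contains some $\scK_j$. With $s=a_\kappa$, Lemmas \ref{le:num} and \ref{le:den}(c) give
\[
\Pi_n(P_\theta\notin\scU)\le\big\{e^{-n(I+\delta)}+n^3e^{-sM_n}\big\}e^{n(I+\delta/2)}\quad\mbox{eventually}.
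\]
This tends to zero along the $n$ with $M_n\ge Rn$, where $R=(I+\delta)/s$. Since $\E\xi(Y)=\infty$, there are almost surely infinitely many such $n$. If $\scP$ were empty we could take $\scU$ empty and reach a contradiction. Finally, under the additional tail condition,
\[
\Pr(M_n<Rn)\le\exp[-nP^*\{\xi(Y)>Rn\}]\le n^{-2}
\]
for large $n$, so $M_n\ge Rn$ eventually.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:repair}]
If $P^*\in\scL_1$ then $I=0$. So in both situations Lemma \ref{le:den}(c) gives $D_n\ge e^{-\delta_0n/2}$ eventually. Combine this with \eqref{eq:schwartz}, which holds for both priors.
\end{proof}

\end{appendices}

\end{document}
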